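# Exact Thresholds for Block Persistency Tests in Binary Image Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Zabih [16] prove that a partial labeling of a Markov Random Field (MRF) is optimal by splitting it into blocks of at most $k$ variables and testing each block. We determine how large $k$ must be for binary denoising on the 4-connected $n\times n$ torus, with Hamming data costs and an integer Potts weight $\lambda$. Throughout, $k$ and $\lambda$ are fixed and $n$ is large. For a constant image with independently flipped pixels, the tolerable noise rate is at most polynomially small when $k\le\lambda$. It is $\Theta((\log n)^{-1/\alpha})$ when $\lambda<k<(\lambda+1)^2$, with an explicit integer $\alpha$ for every $k$. It is a positive constant when $k\ge(\lambda+1)^2$, and a linear-time algorithm achieves this. Labeling a large square object, even without noise, requires exactly $k=\lambda^2+(\lambda+1)^2$. The lower bounds allow any choice of blocks and any number of rounds, while the constructions use one round.

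## 1. Introduction

We consider the binary denoising problem of Greig, Porteous and Seheult [10]. Let $V=(\mathbb Z/n\mathbb Z)^2$ be the 4-connected torus and let $y\in\{0,1\}^V$ be the observed image. The energy is

$$E(x)=\sum_{i\in V}[x_i\ne y_i]+\lambda\sum_{i\sim j}[x_i\neq x_j],\tag{1}$$

where $\lambda\ge1$ is an integer and the second sum runs over edges. A partial labeling is *persistent* if every minimizer agrees with it. Max-flow minimizes (1) exactly, and the purpose of preprocessing is to find a large persistent labeling at lower cost.

### 1.1. Block tests for persistency

Dead End Elimination (DEE) [7] tests one variable against the worst labeling of its neighbors. On (1) it labels nothing. Wang and Zabih [16] instead propose a whole set $S$, and assume the worst only outside $S$. At level $k$ of their hierarchy, $S$ is partitioned into blocks of at most $k$ variables. Each block must pay for its own edges to $V\setminus S$, and edges between blocks are free. The variables that pass are fixed, and the process is repeated.

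Their experiments use $k\le3$ and show decreasing returns. This leaves a natural question: what does each additional level make possible?

### 1.2. Contributions and outline

We answer this question for (1) at every fixed level. Table 1 summarizes the answer. The noise tolerance improves in small steps, and at $k=(\lambda+1)^2$ it stops depending on the image size. The reason is geometric. Below this level every bounded hole in $S$ must be almost a rectangle, so noise along its sides forces it to grow.

| Level $k$ | Tolerable noise on a constant image | Labels a large square object? |
|---|---|---|
| $k\le\lambda$ | at most $n^{-c}$ | No |
| $\lambda<k<(\lambda+1)^2$ | $\Theta((\log n)^{-1/\alpha})$ | No |
| $(\lambda+1)^2\le k<\lambda^2+(\lambda+1)^2$ | $\Theta(1)$ | No |
| $k\ge\lambda^2+(\lambda+1)^2$ | $\Theta(1)$ | Yes |

*Table 1. The power of level $k$ on (1), with the best possible partition. The exponent $\alpha$ is defined in (3).*

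In comparison, a block that must be certified on its own needs more than $16\lambda^2$ variables. We also show that level $(\lambda+1)^d$ tolerates constant noise on the $d$-dimensional torus.

Section 2 discusses earlier work. Section 3 states the theorems and proves the lower bounds. Section 4 gives the matching constructions.

## 2. Related Work

Roof duality [6], Kovtun's method [12] and maximum persistency [14] find persistent labelings by max-flow or linear programming. Cheaper tests include DEE [7], enumeration on small patches [17], and the hierarchy of [16]. The follow-up [15] labels more variables by giving up soundness. Lang et al. [13] use stable blocks to explain when an LP solution is correct. We know of no earlier analysis of the block size needed in [16].

Our probabilistic tools come from bootstrap percolation, which has also been used to study zero-temperature random field Ising dynamics [8]. Growing droplets and merging rectangles are due to Aizenman and Lebowitz [1]. For monotone cellular automata, the division into polynomial, logarithmic and constant thresholds was established in [3, 5], and the logarithmic exponents were found in [4]. Section 4.3 follows [2, 3] in bending the faces of a droplet around smaller droplets, and uses the sparse decomposition of noise in [9], which goes back to Gács.

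These results concern local update rules. Passing the block test means that a partition exists, so they do not apply as they stand. Our contribution is to find which shapes admit a partition at each level, and to derive the exact thresholds and exponents from this.

## 3. Thresholds of the Hierarchy

**Notation and preliminaries** Put $m=\lambda+1$. We always take $n$ large compared with $k$ and $\lambda$. Distances are in $\ell_\infty$, and *w.h.p.* means with probability tending to 1 as $n\to\infty$.

By symmetry we only consider the label 0. A pixel is *clean* if $y_i=0$ and *flipped* otherwise. Let $w(C)$ be the number of clean pixels in $C$ minus the number of flipped ones. Let $e(C,C')$ count the edges between $C$ and $C'$. Given $S$, write $H=V\setminus S$ and call the edges between $S$ and $H$ *hostile*.

**Definition 1.** *A block $B\subseteq S$ is valid if*

$$\Phi(C):=w(C)+\lambda e(C,B\setminus C)-\lambda e(C,H)>0\qquad\forall C\subseteq B,\ C\ne\emptyset.\tag{2}$$

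*The set $S$ passes at level $k$ if it can be partitioned into valid blocks of size at most $k$.*

This is inequality (7) of [16], applied to the blocks of a partition as in their Lemma 6 and Algorithm 1. Their other version tests all $k$-subsets of $S$. For $|S|\ge k+4$ that version accepts nothing beyond level 1, since a subset can contain a pixel and none of its neighbors.

The test is sound. Starting from the label 0 on $S$, changing a nonempty $A\subseteq S$ to 1 raises the energy by at least $\sum_B\Phi(A\cap B)>0$, whatever the labels in $H$. If a block must pass on its own, with $S=B$, then $|B|>\lambda e(B,H)\ge4\lambda\sqrt{|B|}$, so $|B|>16\lambda^2$.

Iteration cannot overcome a complete failure of the test. The candidates in [16] give equal labels to adjacent pixels of a Potts model, and a neighbor fixed to 1 contributes $-\lambda$, just like a hostile one. Hence the first pixels to receive the label 0 form a passing set. If no nonempty set passes, no pixel is ever labeled 0.

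For $m\le k<m^2$, let $a=2j+1$ be the largest odd integer with $am\le k$. Thus $a\le\lambda$. Define

$$\alpha=\begin{cases}a-1&\text{if }a\ge3\text{ and }k\in\{am,\,am+1\},\\ a&\text{otherwise.}\end{cases}\tag{3}$$

**Theorem 2** (Noise)**.** *Flip each pixel of the all-zero image independently with probability $q$. There are $c_1,c_2>0$, depending only on $k$ and $\lambda$, such that the following hold at level $k$.*

*(a) If $k\le\lambda$ and $q\ge n^{-c_1}$, then w.h.p. no nonempty set passes.*

*(b) Let $m\le k<m^2$. If $q\ge c_2(\log n)^{-1/\alpha}$, then w.h.p. no nonempty set passes. If $q\le c_1(\log n)^{-1/\alpha}$, then w.h.p. a set of $(1-o(1))n^2$ pixels passes.*

*(c) Let $k\ge m^2$ and $\varepsilon>0$. There is $q_0(\lambda,\varepsilon)>0$ such that for $q\le q_0$, Algorithm 1 below finds in linear time a passing set of expected size at least $(1-\varepsilon)|V|$. The same holds on the $d$-dimensional torus for $k\ge m^d$, with $q_0$ also depending on $d$.*

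**Theorem 3** (Objects)**.** *Let $y$ be arbitrary and let $k^*=\lambda^2+m^2=2\lambda m+1$.*

*(a) If $k<k^*$, every connected component of a passing set winds around the torus. In particular, no nonempty set passes if the clean pixels fit in a square of side less than $n-2k$.*

*(b) If $k\ge k^*$, every disjoint union of clean squares of side $6\lambda+2$ passes.*

**Example** Let $\lambda=3$. The tolerable noise has order $1/\log n$ at levels 4 to 11, $(\log n)^{-1/2}$ at levels 12 and 13, and $(\log n)^{-1/3}$ at levels 14 and 15. It is constant from level 16, and square objects need level 25.

### 3.1. Shape of a passing set

The connected components of a valid block are valid. So we may assume that blocks are connected, and lift $S$ and its blocks periodically to $\mathbb Z^2$.

We use two consequences of (2) and integrality. A valid block with $g$ flipped pixels satisfies

$$|B|\ge\lambda e(B,H)+2g+1.\tag{4}$$

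In particular it contains a clean pixel, so every pixel of $S$ is within distance $k-1$ of a clean one. Also, for nonempty $C\subseteq B$,

$$w(C)\le\lambda\quad\Longrightarrow\quad e(C,B\setminus C)\ge e(C,H).\tag{5}$$

Draw pixels as unit squares and trace the boundary of $S$, keeping $S$ on the left. Turn left where two squares of $S$ touch only diagonally. This gives *contours*, which are disjoint simple curves once their corners are rounded. A left turn (L) goes around a pixel of $S$, whose block we call the block of the turn. A right turn (R) goes around a pixel of $H$. A *side* is the straight piece between consecutive turns. It is *long* if its length is at least $m$, and *short* otherwise.

**Lemma 4.** *Suppose a side has a left turn at one end, with block $B$.*

*(a) If the side is long, at least $m$ of its hostile edges meet $B$.*

*(b) If it is short, all its hostile edges meet $B$, and its other end is a right turn.*

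*(c) Two left turns joined by two short sides have the same block.*

*Proof.* Let the side have length $\ell$. Let $z_1,z_2,\dots$ be the line of pixels along it, starting with the pixel of the left turn. Suppose $C=\{z_1,\dots,z_i\}\subseteq B$ with $i\le\min(\ell,\lambda)$. Of the $2i+2$ edges leaving $C$, the $i$ along the side and the one behind $z_1$ are hostile. By (5), the other $i+1$ all lead into $B$. Hence $z_{i+1}\in B$.

Induction gives (a). For a short side it gives $z_1,\dots,z_{\ell+1}\in B$. Since $z_{\ell+1}\in S$, the side ends in a right turn, which proves (b). The pixel $z_{\ell+1}$ is diagonally opposite the pixel of $H$ at that turn. In (c), both blocks contain this pixel. □

*Proof of Theorem 3(a).* A component that does not wind has a finite lift. Its outer contour has four more left turns than right turns. Cut the cyclic word of turns between equal consecutive letters. Some piece then has the form $\mathrm{LRL}\cdots\mathrm L$, possibly a single L, and is preceded and followed by L. By Lemma 4(b), the sides entering and leaving this piece are long.

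In this piece, take the last left turn whose entering side is long. From that turn onward, take the first left turn whose leaving side is long. All sides between the two are short, so they have the same block $B$. The two long sides are distinct, because the piece is not the whole contour. Thus $e(B,H)\ge2m$, and (4) gives $|B|\ge k^*$.

The last claim follows because $S$ stays within distance $k-1$ of the clean pixels. □

**Lemma 5.** *Let $S$ pass at a level $k<m^2$. Every contour is a straight line or a closed curve with $H$ on its inner side. A closed contour follows each side of its bounding rectangle, except within distance $m$ of the two ends.*

*Proof.* Since $\lambda(m+1)+1=m^2$, (4) shows that each block has at most $m$ hostile edges. A long side at a left turn would supply $m$ of them, and the other side at that turn would supply one more. So all sides at left turns are short.

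By Lemma 4, the word of turns never contains LL. Moreover, the sides at the left turns of a string $\mathrm{LRL}\cdots\mathrm L$ belong to one block, and so have total length at most $m$. Thus a contour consists of straight pieces joined by staircases $\mathrm R(\mathrm{LR})^i$, $i\ge0$. Each staircase has length at most $m$ and makes one net right turn.

A closed contour therefore runs clockwise and has exactly four staircases, which gives the stated shape. An infinite contour is the lift of a simple non-contractible curve on the torus. Such a curve has total turning zero, so it has no staircase. □

### 3.2. Failure under noise

*Proof of Theorem 2(a).* By (4), no block has a hostile edge, so $S$ is empty or equals $V$. A flipped square of side $2k+1$ excludes $S=V$. If $q\ge n^{-1/(2k+1)^2}$, each of $\Omega(n^2)$ disjoint squares is flipped with probability at least $1/n$. So w.h.p. one of them is. □

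Now let $m\le k<m^2$. We define an *obstacle* of $\alpha$ pixels:

$$P=\begin{cases}\{(t,0):|t|\le j\}&\text{if }\alpha=a,\\ \{(t,0):|t|\le j-1\}\cup\{(0,1)\}&\text{if }\alpha=a-1.\end{cases}$$

**Lemma 6.** *Suppose $S$ passes, $(0,0)\in S$, and $(t,-1)\in H$ for all $|t|\le k$. Then $P$ contains a clean pixel.*

*Proof.* Suppose all of $P$ is flipped. Let $B$ be the block of the origin, and let $C$ be the maximal horizontal run of $B$ through the origin. Then $e(C,H)\ge|C|$. Edges from $C$ to $B\setminus C$ can only go up, so (2) gives $w(C)>0$. If $C$ has $f$ flipped pixels, then $|C|\ge2f+1$, and (4) gives

$$k\ge\lambda|C|+2f+1\ge(2f+1)m.\tag{6}$$

Hence $f\le j$. As $C$ contains a clean pixel, it extends from the origin past one end of $P$. For $\alpha=a$ this gives $f\ge j+1$, a contradiction.

For $\alpha=a-1$ it gives $f=j$. Here $k\le am+1$ and $\lambda\ge3$, so (6) forces $|C|=a$. Then $w(C)=1$, and (5) puts $(0,1)$ in $B$. Now (4) gives $|B|\ge\lambda a+2(j+1)+1=am+2>k$. □

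*Proof of Theorem 2(b), failure.* Let $s_0=2(m+k)$. Call the origin a *seed* if:

1. all pixels of $[-s_0-k,s_0+k]^2$ are flipped;
2. for every $s\ge s_0$, some translate $P+(t,s+1)$ with $|t|\le s/2$ is entirely flipped, and likewise in the other three rotations.

A seed excludes every nonempty passing set. Indeed, condition 1 puts $[-s_0,s_0]^2$ in $H$. Take a contour bordering the 8-connected component of $H$ that contains this square. By Lemma 5 it is a line or it surrounds the square. In the second case, choose the side of its bounding rectangle nearest the origin. In both cases, after a rotation, there is $s\ge s_0$ with $(t,s)\in H$ and $(t,s+1)\in S$ for all $|t|\le s-m$. Condition 2 now contradicts Lemma 6.

Having a seed is an increasing event in the flipped set, so it suffices to treat $p:=q^\alpha=7a/\log n$. Let $L=\lceil\log^3n\rceil$. With probability at least $1-4n^2e^{-Lp/a}$, every run of $L$ positions in a row or column carries a flipped obstacle facing each way. This gives condition 2 for $s>L$, at every choice of origin.

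For $s\le L$ there are at least $s/a$ disjoint translates to try in each rotation. Increasing events of independent variables are positively correlated [11]. So the remaining conditions hold with probability at least

$$q^{O(1)}\prod_{s\ge1}\bigl(1-e^{-sp/a}\bigr)^4\ \ge\ q^{O(1)}\exp\Bigl(-\frac{2\pi^2a}{3p}\Bigr)\ \ge\ \frac{q^{O(1)}}n,$$

where we used $\int_0^\infty-\log(1-e^{-t})\,dt=\pi^2/6$. These conditions involve only a box of side $O(L)$. There are $\Omega(n^2/L^2)$ disjoint boxes, so w.h.p. some pixel is a seed. □

## 4. Construction of Passing Sets

We certify a clean block by sending each hostile edge along a path of pixels that pays for it.

**Lemma 7.** *Let $B$ be clean. Assign to each hostile edge of $B$ a path in $B$ starting at that edge's endpoint. Suppose the paths are edge-disjoint, each has at least $m$ pixels, and they can be ordered so that each has at least $\lambda$ pixels on no earlier path. Then $B$ is valid.*

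*Proof.* Let $C\subseteq B$ be nonempty. Of the $e(C,H)$ paths starting in $C$, suppose $N$ stay in $C$. The others use distinct edges from $C$ to $B\setminus C$, so $\Phi(C)\ge|C|-\lambda N$. The ordering gives $|C|\ge\lambda N+1$. □

### 4.1. Square objects

*Proof of Theorem 3(b).* Removing hostile edges preserves validity. By reflection, it is enough to partition the clean tile $[0,3\lambda]^2$ with hostile left and bottom sides.

The corner block is the union of the following paths, in order:

- the row from $(0,0)$ to $(\lambda,0)$;
- the columns from $(t,0)$ to $(t,\lambda)$, for $0\le t\le\lambda$;
- for $i=1,\dots,\lambda$, the hook from $(0,i)$ right to $(\lambda+i,i)$ and then up to $(\lambda+i,\lambda+i-1)$.

Each path after the first adds exactly $\lambda$ pixels. The block has size $m+m\lambda+\lambda^2=k^*$.

A second block serves the bottom pixels $(\lambda+i,0)$, for $i=1,\dots,2\lambda$. For $i\le\lambda$, go up to $(\lambda+i,i-1)$ and then right to $(2\lambda+i,i-1)$. The vertical part lies on earlier paths, so this adds exactly $m$ pixels. For $i>\lambda$, go straight up until $m$ new pixels have been collected.

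This block has size $2\lambda m<k^*$ and lies in the tile. It is disjoint from the corner block, because in column $\lambda+i$ with $i\le\lambda$ it uses only rows below $i$.

Each remaining pixel on the left side starts a horizontal block of $m$ pixels. All other pixels are singletons. Lemma 7 applies to every block. □

### 4.2. Intermediate levels

Let $m\le k<m^2$. To match Lemma 6, we must accommodate any $\alpha-1$ flipped pixels near a flat wall.

**Lemma 8.** *Take $b\le\lambda$ adjacent columns standing on a horizontal wall of $H$. Let $B$ consist of their first $k$ pixels, taken row by row from the bottom and left to right. Suppose its only hostile edges are the $b$ edges to the wall. Suppose its $g$ flipped pixels occupy fewer than $b/2$ columns, with $g<\lambda$ and $\lambda b+2g<k$. Then $B$ is valid.*

*Proof.* We have $\Phi(B)=k-2g-\lambda b>0$. Let $C$ be a nonempty proper subset, and call an edge from $C$ to $B\setminus C$ a *cut*.

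Suppose $C$ contains a whole column, and $B\setminus C$ meets $r$ rows. Each of these rows has a horizontal cut, except possibly an incomplete top row. Also, a column meeting $B\setminus C$ has a vertical cut or has its bottom pixel outside $C$. Hence

$$\Phi(C)-\Phi(B)=\lambda e(C,B\setminus C)+\lambda e(B\setminus C,H)-w(B\setminus C)\ge\lambda r-br\ge0.$$

Suppose instead that $C$ contains no whole column. Each hostile edge of $C$ is cancelled by the lowest vertical cut in its column. If there is any further cut, then $\Phi(C)\ge\lambda-g>0$. Otherwise $C$ is a union of complete rows starting from the bottom. Each has a clean majority, so $\Phi(C)=w(C)>0$. □

*Proof of Theorem 2(b), success.* Put $h=2k$, $D=9\alpha h$ and $p=q^\alpha$. A *window* is a $D\times D$ square, and it is *dense* if it has at least $\alpha$ flipped pixels. Start with the dense windows. While two rectangles are at distance less than $3D$, replace them by their bounding rectangle.

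**The rectangles are small.** Consider a rectangle formed in this process, with longer side $\ell$. By induction, the projections of its dense windows onto that side reach both ends and leave no gap of length $3D$. So each strip of width $5D$ across it contains a dense window. Disjoint strips are independent. A given rectangle therefore appears with probability at most

$$(K\ell p)^{\max(1,\lfloor\ell/(5D)\rfloor)},\qquad K=5D^{2\alpha+1}.\tag{7}$$

Let $L=15D\log n$, and choose $c_1$ so that $3KLp\le1/e$. The first rectangle with $\ell>L$ has $\ell\le3L$. By (7), it exists with probability $O(n^2L^2n^{-3})=o(1)$. Summing (7) over $\ell\le L$ shows that the smaller rectangles, even enlarged by $D$, cover an expected fraction $O(p)$ of the torus. By Markov's inequality this fraction is $o(1)$ w.h.p.

**Cleaning the corners.** Any window has at most $\alpha-1$ flipped pixels outside the final rectangles, since a dense window lies inside one. Enlarge each rectangle by some $s\in\{2h,4h,\dots,8\alpha h\}$ so that the four $2h\times2h$ squares centered at its new corners are clean.

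Such an $s$ exists. At each corner, the $4\alpha$ candidate squares are disjoint, lie in one window, and avoid all final rectangles. So at most $4(\alpha-1)$ values are excluded.

Let $S$ be the complement of the enlarged rectangles. Surround each of them with a border of thickness $h$, made of four strips and four clean corner squares. Different borders are at distance at least $D$.

**Blocks along a wall.** View a strip as columns of height $h$ standing on a wall. Call a column *dirty* if it contains a flipped pixel. Split the dirty columns into clusters wherever at least $2a$ clean columns intervene. A cluster has at most $\alpha-1$ flipped pixels, since $\alpha$ consecutive ones would fit in a window.

In each cluster choose a median dirty column, with at most $j$ flipped pixels on either side. Say it contains $c\ge1$ flipped pixels and its lighter side contains $f$. Then $2f+c\le\alpha-1$, so $f\le j-1$. Attach the median column to the lighter side.

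On each side, work outward from the dividing line. Start a group at the next dirty column, and end it as soon as its clean columns outnumber its dirty ones. A group with $t\le j$ dirty columns has width $b=2t+1\le a\le\lambda$. Groups extend at most $a$ columns beyond their cluster, so they are disjoint and stay in the strip.

Let a group contain $g$ flipped pixels, so that $g\le\alpha-1<\lambda$. On the heavier side $g\le j$, and $\lambda b+2g\le am-1<k$. On the lighter side,

$$\lambda b+2g\le\lambda(2f+3)+2(f+c)\le\lambda(2f+3)-2f+2(\alpha-1)\le\lambda a+2\alpha-2j.$$

The last expression is $am-1$ if $\alpha=a-1$, and $am+1$ if $\alpha=a$. Clusters exist only when $a\ge3$, so (3) makes it less than $k$ in both cases. Thus Lemma 8 gives a valid block for each group. It also gives one for each remaining clean column, with $b=1$.

**The remaining pixels.** These have no hostile edges. Split the corner squares into singletons. The unused part of each strip column is a run of at least $k$ pixels. The pixels outside the borders also split into vertical runs of length at least $k$.

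Cut these runs into pieces of length between $\lceil k/2\rceil$ and $k$. Each piece has at most $\alpha-1$ flipped pixels. Since $k\ge a(a+1)>4(a-1)$, it has a clean majority. Any nonempty proper subset has an edge to the rest of the piece, and so has $\Phi\ge\lambda-(\alpha-1)>0$. Hence $S$ passes. □

### 4.3. Constant noise

At level $m^2$ a long wall can have a step of height one, which lets it bend around noise. We work on the $d$-dimensional torus, where Definition 1 and Lemma 7 are unchanged.

List the directions cyclically as $u_1,\dots,u_{2d}=e_1,\dots,e_d,-e_1,\dots,-e_d$. For $b\in\mathbb Z/2d\mathbb Z$, *frame* $b$ is the ordered basis $(u_{b+1},\dots,u_{b+d})$. Two directions have the same order in every frame containing both, so we may say that one *precedes* the other. Write $\xi\succeq_b0$ if the coordinates of $\xi$ in frame $b$ are lexicographically nonnegative. Let $R=dm$.

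**Definition 9.** *A pixel $z\in S$ is $b$-supported if $z+\xi\in S$ for all integer vectors $\xi\succeq_b0$ with $\|\xi\|\le R$. A set is supported if each of its pixels is $b$-supported for some $b$.*

> **Input:** Observed image $y$
> 1. Let $S$ be the set of clean pixels.
> 2. While some $z\in S$ is $b$-supported for no $b$, remove it from $S$.
> 3. For each $z\in S$ and direction $u$ with $z-u\in H$, form the *ray* $z,z+u,\dots,z+\lambda u$.
> 4. Merge intersecting rays into blocks, and make all other pixels of $S$ singletons.
>
> **Algorithm 1:** Shrinking to a Supported Set

A removal only affects pixels within distance $R$. With a queue, the running time is therefore $O(|V|)$ for fixed $\lambda$ and $d$. Step 2 never removes a pixel of a supported clean set, so it returns the largest such set.

**Lemma 10.** *The blocks of Algorithm 1 are valid and have at most $m^d$ pixels.*

*Proof.* If $z$ is $b$-supported and $z-su\in H$ with $1\le s\le m$, then $u$ belongs to frame $b$. It follows that rays lie in $S$, and that all rays through a pixel have directions in one frame. Two distinct rays with the same direction cannot meet, since the pixel of $H$ behind one would lie on the other. So intersecting rays are perpendicular, and all rays are edge-disjoint.

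Suppose rays with directions $u$ and $u'$ meet at $z$, and $u$ precedes $u'$. We claim that the first ray starts at $z$. Otherwise $z-u$ lies on it, and is $b$-supported for a frame containing $u$. Some $z-su'$ with $1\le s\le m$ lies in $H$, so $u-su'\not\succeq_b0$. This requires $u'$ to precede $u$ in frame $b$, a contradiction.

Given a ray, consider all rays through its starting pixel and take the one whose direction comes last. If this is a different ray, call it the *parent*. By the claim, all rays through any pixel are children of the last one, apart from the last one itself. So the blocks are the components of the parent relation.

Take a chain of $r\le d+1$ rays, each followed by its parent. Let their starting pixels be $z_1,\dots,z_r$ and their directions $v_1,\dots,v_r$. Let $z_r$ be $b$-supported, so $v_r$ is in frame $b$. If $v_{i+1},\dots,v_r$ are in this frame, then $z_i-z_r$ is a nonnegative combination of its vectors. Were $-v_i$ in the frame, the same would hold for $z_i-v_i-z_r$, which has norm at most $R$. This is impossible because $z_i-v_i\in H$.

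By induction all $v_i$ lie in frame $b$. They are strictly ordered, so $r\le d$. Thus each component is a rooted tree. Its pixels lie in a cube of side $m$, based at the start of the root and spanned by a frame supporting that pixel. This gives the size bound.

Finally, order parents before children. Any other ray through one of the last $\lambda$ pixels of a given ray is its child. Lemma 7 now proves validity. □

*Proof of Theorem 2(c).* By Lemma 10, it suffices to find a large supported clean set.

**Sorting the noise by scale.** Let $M$ be large in terms of $\lambda$ and $d$. For $i\ge0$, put $r_i=M^{(i+1)^2}$ and $s_i=M^{i+1}r_i$. Let $F_0$ be the flipped set. Let $F_{i+1}$ consist of the points of $F_i$ that have another point of $F_i$ at a distance in $(r_i,s_i]$.

The event $z\in F_i$ depends only on pixels within distance $s_0+\dots+s_{i-1}\le r_i/2$. Its probability $p_i$ therefore satisfies $p_{i+1}\le(3s_i)^dp_i^2$. Since $\sum_i2^{-i}\log s_i<\infty$, there is $K'$ depending only on $M$ and $d$ with

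$$p_i\le(K'q)^{2^i}.\tag{8}$$

Let $I$ be the first index with $s_I\ge n$, and suppose $F_I$ is empty. For $i<I$, choose a maximal subset of $F_i\setminus F_{i+1}$ with mutual distances greater than $r_i$. Call its points *centers of rank $i$*, and lift them periodically to $\mathbb Z^d$. Centers of rank $i$ are more than $s_i$ apart. Every flipped pixel is within $r_i$ of a center of some rank $i$.

**Covering the noise.** Let $\nu_b=\sum_{t=1}^d\eta^{t-1}u_{b+t}$. Choose $\eta\in(0,1/(2d))$ and then $\kappa\in(0,1]$, independently of $M$, so small that

$$\langle\nu_b,\xi\rangle\ge\kappa\|\xi\|\quad\text{for all integer }\xi\succeq_b0\text{ with }\|\xi\|\le R.\tag{9}$$

For every $\xi$ we also have $|\langle\nu_b,\xi\rangle|\le2\|\xi\|$ and $\max_b\langle\nu_b,\xi\rangle\ge\|\xi\|/2$.

For a center $c$ of rank $i$ and each frame $b$, start with $G_b(z)=\langle\nu_b,z-c\rangle-4r_i$. Process the ranks $l=i-1,\dots,0$. At each center $c'$ of rank $l$ where currently $|G_b(c')|<50r_l$, add the bump

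$$100r_l\max\bigl(0,\,1-2\|z-c'\|/s_l\bigr).$$

Bumps of equal rank have disjoint supports. For large $M$, the sum of all bumps is $\kappa$-Lipschitz, and those of rank below $l$ sum to at most $r_l$. Hence the final $G_b$ is 3-Lipschitz, and $|G_b(c')|\ge49r_l$ at every center $c'$ of rank $l<i$. In particular, $G_b$ has constant sign within distance $12r_l$ of $c'$.

The *island* of $c$ is $\{z:G_b(z)<0\text{ for all }b\}$. It contains the ball of radius $r_i$ about $c$ and lies in the ball of radius $10r_i$. The complement $S'$ of all islands is therefore clean, and it is periodic by construction.

**The complement is supported.** Let $z\in S'$, and suppose its $R$-ball meets an island. Take such an island $J$ of highest rank $i$. No other island of rank $i$ meets the ball, because $s_i>20r_i+2R$.

Suppose an island of rank $l<i$ meets it. Then the ball lies within $12r_l$ of that island's center, so it is entirely inside or entirely outside $J$. This is impossible, since it meets $J$ and contains $z$.

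Thus $J$ is the only island meeting the ball. One of its functions has $G_b(z)\ge0$. By (9) and the Lipschitz bound on the bumps, $G_b(z+\xi)\ge0$ for all integer $\xi\succeq_b0$ with $\|\xi\|\le R$. Hence $z$ is $b$-supported.

Count every pixel as lost if $F_I\ne\emptyset$. By (8), the expected fraction of lost pixels is at most

$$\sum_{i<I}(21r_i)^dp_i+n^dp_I\le\sum_{i\ge0}s_i^d(K'q)^{2^i}.$$

This bound does not depend on $n$, and it tends to zero with $q$. □

**Scope** The positive results use the partitions constructed here. We do not claim that the greedy search of [16] finds them. For $d\ge3$ we have proved only that level $(\lambda+1)^d$ suffices, and whether it is necessary remains open.

## References

[1] M. Aizenman and J. L. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 21:3801–3813, 1988.

[2] P. Balister, B. Bollobás, R. Morris, and P. Smith. Subcritical monotone cellular automata. arXiv:2203.01917, 2022.

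[3] P. Balister, B. Bollobás, M. Przykucki, and P. Smith. Subcritical $\mathcal U$-bootstrap percolation models have non-trivial phase transitions. *Trans. Amer. Math. Soc.*, 368:7385–7411, 2016.

[4] B. Bollobás, H. Duminil-Copin, R. Morris, and P. Smith. Universality for two-dimensional critical cellular automata. *Proc. London Math. Soc.*, 126, 2023.

[5] B. Bollobás, P. Smith, and A. Uzzell. Monotone cellular automata in a random environment. *Combin. Probab. Comput.*, 24, 2015.

[6] E. Boros and P. L. Hammer. Pseudo-boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[7] J. Desmet, M. De Maeyer, B. Hazes, and I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature*, 356:539–542, 1992.

[8] J. Ding, P. Yang, and Z. Zhuang. Dynamical random field Ising model at zero temperature. arXiv:2410.20457, 2024.

[9] B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. *J. Comput. System Sci.*, 78, 2012.

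[10] D. M. Greig, B. T. Porteous, and A. H. Seheult. Exact maximum a posteriori estimation for binary images. *J. Royal Statist. Soc. B*, 51:271–279, 1989.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[12] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In *Pattern Recognition*, pages 402–409, 2003.

[13] H. Lang, D. Sontag, and A. Vijayaraghavan. Block stability for MAP inference. In *AISTATS*, 2019.

[14] A. Shekhovtsov. Maximum persistency in energy minimization. In *CVPR*, 2014.

[15] C. Wang, C. Herrmann, and R. Zabih. A discriminative view of MRF pre-processing algorithms. In *ICCV*, 2017.

[16] C. Wang and R. Zabih. Relaxation-based preprocessing techniques for Markov random field inference. In *CVPR*, 2016.

[17] I. Zintchenko, M. B. Hastings, and M. Troyer. From local to global ground states in Ising spin glasses. arXiv:1408.1901, 2014.
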